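# Adaptive Generalization and Expressivity for Deep Nets under Spatial Sparseness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin proved that empirical risk minimization (ERM) on deep nets with two hidden layers benefits from spatial sparseness of the regression function. His theorem needs smoothness $r\le1$, a bounded input density, a large sample, and knowledge of the smoothness and the sparseness. We remove all four requirements. For every input distribution, every $r>0$ and every sample size $m\ge16$, we determine up to constants the minimax risk of learning an $r$-smooth function supported on $s\ge 2^d$ unknown cubes of a grid. A single penalized ERM on nets with two hidden layers, which knows none of these parameters, attains this risk up to an additive term $(\log\log m)/m$. No estimator can avoid this term in general. We also show that Lin's unpenalized algorithm attains a polynomially better dependence on the sparseness than he proved, and that it does so for all $r<d$.

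## I. Introduction

Many regression functions vanish on most of the input space. Deep nets suit such targets, because a neuron in the second hidden layer can be confined to a small box [4]. A basic question is how much this property gains in learning.

Lin [1] considered $r$-Lipschitz functions supported on $s$ of the $N^d$ cubes of a regular partition of $[0,1]^d$. Put $v=s/N^d$. His main theorem bounds the excess risk of ERM on nets with two hidden layers and weights at most $\Xi$, with confidence $1-\delta$, by
$$C\,v^{\frac d{2r+d}}\,m^{-\frac{2r}{2r+d}}\log(m\Xi)\log\frac2\delta. \tag{1}$$
It requires $0<r\le1$, a bounded input density, $m\ge4^{2r+d}N^{2r+2d}/s$, and a net size computed from $(r,N,s)$. Chui, Lin, Zhang and Zhou [2] obtained the same powers of $v$ and $m$ for all $r>0$ with ReLU nets of more than 25 layers.

For a general input distribution, the volume $v$ does not determine the difficulty. Light cubes are not worth finding, and the cost of finding a heavy cube depends on how many others are as heavy. Adjacent cubes can also merge and carry a larger signal, so the search takes place on many scales. Our main results, Theorems 2 and 3, give a formula for the minimax risk that accounts for these effects, and one deep net estimator that adapts to it. Under Lin's hypotheses this estimator has risk $O(v\,m^{-2r/(2r+d)})$ for every $r>0$. Theorem 1 improves (1) for Lin's own algorithm.

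Section II treats expressivity and capacity, and Section III states the learning rates. Section IV compares them with earlier work, and Section V concludes. All proofs are in the appendices.

## II. Expressivity and Capacity

Let $\mathbb I^d=[0,1]^d$ carry the maximum norm $\|\cdot\|$, and set $\operatorname{dist}(x,\varnothing)=1$. A *box* is a set $\mathbb I^d\cap\prod_\ell[a_\ell,b_\ell)$. The *dyadic cubes of level* $j\ge0$ are the $2^{jd}$ boxes of side $2^{-j}$ that partition $\mathbb I^d$. We write $\ell(Q)$, $j(Q)$ and $|Q|$ for side, level and volume, and $\#$ for cardinality. The sample size is $m\ge16$.

Fix $c_0,M>0$, and for $r>0$ put $u=\lceil r\rceil-1$. The class $Lip^{(r,c_0)}$ consists of the $f\in C^u(\mathbb I^d)$ with $|f|\le M$ whose derivatives of order $u$ are $(r-u)$-Hölder with constant $c_0$. The *grid cubes* are the $N^d$ closed cubes of side $1/N$ that tile $\mathbb I^d$. Let $\mathcal S$ be the collection of unions of at most $s$ grid cubes, and write $S^c=\mathbb I^d\setminus S$. The class $Lip^{(N,s,r,c_0)}$ consists of the $f\in Lip^{(r,c_0)}$ that vanish outside some $S\in\mathcal S$.

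Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,r,c_0,M$.

### A. Localized approximation for deep nets

Let $\sigma_0=\mathbf 1_{[0,\infty)}$. We use the activation functions of [1].

**Assumption 1.** The function $\sigma$ is non-decreasing and Lipschitz, with limits $0$ at $-\infty$ and $1$ at $+\infty$.

Choose $T_\varepsilon\ge1$ with $\sigma(-T_\varepsilon)\le\varepsilon$ and $\sigma(T_\varepsilon)\ge1-\varepsilon$. For a box $Q$, the function
$$\eta_Q(x)=\sum_{\ell=1}^d\big[1-\sigma_0(x^{(\ell)}-a_\ell)+\sigma_0(x^{(\ell)}-b_\ell)\big] \tag{2}$$
is $0$ on $Q$ and at least $1$ elsewhere in $\mathbb I^d$. Hence $\sigma(T_\varepsilon(1-2\eta_Q))$ is within $\varepsilon$ of $\mathbf 1_Q$. This is the localizing neuron of [1].

One such neuron can also carry a polynomial. The $u$-th powers of any nonempty open set of affine functions span the polynomials of degree at most $u$. So we can fix a basis $p_i=\frac12\zeta_i^u$, $1\le i\le\binom{u+d}{d}$, with each $\zeta_i:\mathbb I^d\to(0,1)$ affine. Let $R=\lceil\sqrt m\rceil$ and $\tilde p_i=\frac12\big((\lfloor R\zeta_i\rfloor+1)/R\big)^u$. Then $|\tilde p_i-p_i|\le u/\sqrt m$.

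Since $\sigma$ takes every value in $(0,1)$, we can write $\tilde p_i=\sigma(H_i)$, where $H_i$ is a constant plus a combination of the neurons $\sigma_0(\zeta_i-k/R)$, $1\le k<R$. Define
$$\phi_{Q,i}=\sigma\big(H_i-(\|H_i\|_\infty+T_\varepsilon)\eta_Q\big). \tag{3}$$
This second-layer neuron is within $\varepsilon$ of $\mathbf 1_Q\tilde p_i$. It uses $2d$ first-layer neurons of its own, and it shares those in $H_i$ with all other boxes. For $u=0$ the function $H_i$ is constant.

**Proposition 1.** *To every dyadic cube $W$ and finite nonempty $Z\subset W$ one can assign a family $\mathcal G(W,Z)$ of at most $34^d\#Z$ dyadic subcubes of $W$, with the following property.*

*Let $\mathcal W$ be a finite family of disjoint dyadic cubes with finite nonempty sets $Z_W\subset W$. Let $K$ be the number of neurons $\phi_{Q,i}$ with $Q\in\bigcup_W\mathcal G(W,Z_W)$, and let $V$ be their span, with $\varepsilon=1/(Km)$. For every $f\in Lip^{(r,c_0)}$ some $g\in V$ satisfies*
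$$|g-f|\le C_1\big(\operatorname{dist}(\cdot,Z_W)^r+m^{-1/2}\big)\ \text{ on each }W\in\mathcal W,\qquad |g|\le C_1m^{-1/2}\ \text{ elsewhere},$$
*where $C_1=C_1(d,r,c_0,M)$.*

We call the points of $Z_W$ *sites*. Each site costs a bounded number of neurons, however the sites are placed. For empty $\mathcal W$ we set $V=\{0\}$.

### B. Sparse approximation for deep nets

Let $\Phi_K$ be the set of nets
$$\sum_{k=1}^Kc_k\,\sigma\Big(b_k+\sum_{\ell=1}^d\big[\alpha_{k,\ell}\sigma_0(x^{(\ell)}+\beta_{k,\ell})+\alpha'_{k,\ell}\sigma_0(x^{(\ell)}+\beta'_{k,\ell})\big]\Big)$$
with arbitrary thresholds $\beta,\beta'$ and all other parameters in $[-\Xi,\Xi]$. For $K=n^d$ this is the space $\Phi_{n,2d}$ of [1]. Its elements are piecewise constant, but they can exploit smoothness above one because the boxes may overlap.

**Proposition 2.** *Let $0<r<d$ and $\Xi\ge\max\{M,2dT_\varepsilon\}$. For every $f\in Lip^{(N,s,r,c_0)}$ and $K\ge1$ there are $g\in\Phi_K$ and a set $S^*$ with $|S^*|\le2^dv$ such that*
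$$|f-g|\lesssim(v/K)^{r/d}\mathbf 1_{S^*}+K\varepsilon .$$
*For $r>d$, the order $K^{-r/d}$ is not attainable by $\Phi_K$ on $Lip^{(r,c_0)}$, even in $L^2(\mathbb I^d)$ and with $\Xi=\infty$.*

### C. Capacity of deep nets

Let $D=(x_i,y_i)_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathbb I^d\times[-M,M]$ with marginal $\mu$ and regression function $f_\rho$. Write $\mathcal E(g)=\int(g(x)-y)^2d\rho$, and $\mathcal E_D$ for its empirical version. Then $\mathcal E(g)-\mathcal E(f_\rho)=\|g-f_\rho\|_\mu^2$, the squared $L^2(\mu)$ norm.

Nets with fixed hidden layers form a linear space. Measuring capacity by dimension, and charging separately for the choice of space, avoids logarithmic factors. The following is a standard type of model selection bound [9].

**Proposition 3.** *Let $\{V_\gamma\}$ be a countable family of linear spaces of bounded measurable functions with $\dim V_\gamma\le K_\gamma<\infty$, and let $\sum_\gamma e^{-w_\gamma}\le1$. Let $D'$ be a sample of size at least $m/2$. Put $\operatorname{pen}(\gamma)=\kappa_0M^2(K_\gamma+w_\gamma)/m$, where $\kappa_0$ is a sufficiently large absolute constant.*

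*Let $(\hat\gamma,\hat g)$ minimize $\mathcal E_{D'}(g)+\operatorname{pen}(\gamma)$ over the pairs with $g\in V_\gamma$ and $\|g\|_\infty\le2M$. With confidence $1-\delta$, every such pair satisfies*
$$\|\hat g-f_\rho\|_\mu^2+\operatorname{pen}(\hat\gamma)\le3\|g-f_\rho\|_\mu^2+3\operatorname{pen}(\gamma)+\frac{2\kappa_0M^2}m\log\frac2\delta. \tag{4}$$

## III. Learning Rate Analysis

### A. Algorithms and assumptions

**Assumption 2.** The regression function agrees $\mu$-almost everywhere with an element of $Lip^{(N,s,r,c_0)}$, also denoted by $f_\rho$.

The first algorithm is that of [1]:
$$f_{D,K}=\arg\min_{g\in\Phi_K}\mathcal E_D(g), \tag{5}$$
followed by the truncation $\pi_M$ to $[-M,M]$.

The second algorithm builds hidden layers from the first $n=\lfloor m/2\rfloor$ inputs and fits the remaining sample $D'$. Let $\nu=\sum_{i\le n}\delta_{x_i}$. For a dyadic cube $Q$, let $\operatorname{rank}(Q)$ be the number of cubes $Q'$ of the same level with $\nu(Q')\ge\nu(Q)$.

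Put $L=\lceil\log m\rceil$. An index $\gamma=(q,\alpha,j_*,b,\mathcal W)$ consists of integers $q,b\ge1$ and $j_*\ge0$, a trial smoothness $\alpha\in\{1/L,2/L,\dots,q\}$, and a finite family $\mathcal W$ of disjoint dyadic cubes. For $W\in\mathcal W$, let $Z_W$ minimize
$$\#Z+\int_W\operatorname{dist}(x,Z)^{2\alpha}d\nu \tag{6}$$
among the sets formed by the centers of the $q^d$ equal subcubes of $W$ together with some of the points $x_i\in W$, $i\le n$.

Let $V_\gamma$ be the space of Proposition 1 for these sites and for degree $\lceil\alpha\rceil-1$. Let $K_\gamma$ be its number of second-layer neurons. Set
$$w_\gamma=\log L+2\log(j_*+2)+2q+6b+\sum_{W\in\mathcal W}\omega(W),\qquad \omega(W)=|j(W)-j_*|+2\log^+\frac{\operatorname{rank}(W)}b. \tag{7}$$
The estimator is
$$(\hat\gamma,f_D)=\arg\min_{\gamma,\ g\in V_\gamma,\ \|g\|_\infty\le2M}\Big\{\mathcal E_{D'}(g)+\kappa_0M^2\frac{K_\gamma+w_\gamma}m\Big\}. \tag{8}$$
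Ties are broken by a fixed measurable rule. The output has two hidden layers, with activations $\sigma_0$ and $\sigma$. Its definition involves none of $r,c_0,N,s,\mu$.

We now define the rate. Put $s_j=v2^{jd}$, and let $J$ be the integer with $4N\le2^J<8N$. A level $j$ is *admissible* if $j\le J$ and $s_j\ge1$. Let $\mu_{j,1}\ge\mu_{j,2}\ge\cdots$ be the masses of the dyadic cubes of level $j$. Define $\psi_m=\psi_m(\mu;N,s,r)=\mathcal F_m+\mathcal L_m$, where
$$\mathcal F_m=\max_{S\in\mathcal S}\ \min_{Z\subset\mathbb I^d\text{ finite}}\Big\{\frac{\#Z}m+\int\operatorname{dist}(x,Z\cup S^c)^{2r}d\mu\Big\}, \tag{9}$$
$$\mathcal L_m=\max_{j\text{ admissible}}\ \max_{s_j\le k\le2^{jd}}\ s_j\min\Big\{2^{-2jr}\mu_{j,k},\ \frac1m\log\frac k{s_j}\Big\}. \tag{10}$$
The empty set is allowed in (9). The minimum exists by compactness, since only sets with $\#Z\le m$ matter.

The term $\mathcal F_m$ is the cost of fitting on a known support. It is a facility location problem in which each site costs $1/m$. The term $\mathcal L_m$ is the cost of locating $s_j$ active cubes among the $k$ heaviest, at the worst scale.

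### B. Learning rates

We begin with the unpenalized algorithm.

**Theorem 1.** *Let $0<r<d$, let Assumptions 1 and 2 hold, and suppose $\mu$ has a density bounded by $c_1$. Let $\Xi\ge\max\{M,2dT_{1/m}\}$, $\Lambda=\log(m\Xi)$ and $K\asymp1+v(m/\Lambda)^{d/(2r+d)}$. With confidence $1-\delta$,*
$$\mathcal E(\pi_Mf_{D,K})-\mathcal E(f_\rho)\lesssim v\Big(\frac\Lambda m\Big)^{\frac{2r}{2r+d}}+\frac{\Lambda+\log(2/\delta)}m,$$
*where the constant also depends on $c_1$ and $\sigma$.*

Compared with (1), the factor $v^{d/(2r+d)}$ becomes $v$, the range $r\le1$ becomes $r<d$, and the condition on the sample size disappears. Our main result needs no condition on $\mu$ or $r$.

**Theorem 2.** *Let $r>0$ and $2^d\le s\le N^d$, and let Assumptions 1 and 2 hold. For every marginal $\mu$, the estimator (8) satisfies, with confidence $1-\delta$,*
$$\mathcal E(f_D)-\mathcal E(f_\rho)+\frac{K_{\hat\gamma}}m\ \lesssim\ \psi_m(\mu;N,s,r)+\frac{\log\log m+\log(2/\delta)}m. \tag{11}$$

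The bound controls both the risk and the width of the second layer. For $s<2^d$ it applies through the inclusion $Lip^{(N,s,r,c_0)}\subset Lip^{(2N,2^ds,r,c_0)}$, which preserves $v$.

To state optimality, let $\mathcal M(\mu;N,s,r)$ be the set of $\rho$ with marginal $\mu$ that satisfy Assumption 2, and put
$$e_m(\mu;N,s,r)=\inf_{\hat f}\ \sup_{\rho\in\mathcal M(\mu;N,s,r)}\mathbf E\|\hat f-f_\rho\|_\mu^2 .$$
The infimum is over all estimators, including those that know $\mu,N,s,r$.

**Theorem 3.** *(a) For every $\mu$, every $r>0$ and $2^d\le s\le N^d$,*
$$e_m(\mu;N,s,r)\asymp\psi_m(\mu;N,s,r).$$

*(b) For every large $m$ there are a marginal $\mu$ and finitely many pairs $(N_l,r_l)$ with $r_l\in[1/2,1]$ such that $\psi_m(\mu;N_l,2^d,r_l)\lesssim1/m$ for all $l$, whereas*
$$\inf_{\hat f}\ \max_l\ \sup_{\rho\in\mathcal M(\mu;N_l,2^d,r_l)}\mathbf E\|\hat f-f_\rho\|_\mu^2\gtrsim\frac{\log\log m}m .$$

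The constants in Theorems 2 and 3 are uniform for $r$ in compact subsets of $(0,\infty)$. So neither $\psi_m$ nor $(\log\log m)/m$ can be replaced by a term of smaller order in (11). The next two corollaries make the rate explicit.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $r>0$ and $1\le s\le N^d$. Put $\varpi=\max_{S\in\mathcal S}\mu(S)$. Then*
$$\mathbf E\|f_D-f_\rho\|_\mu^2\lesssim\varpi^{\frac d{2r+d}}\Big(\frac vm\Big)^{\frac{2r}{2r+d}}+\frac{s\log(1/v)+\log\log m}m. \tag{12}$$
*If $\mu$ has a density bounded by $c_1$ and $m\ge N^{2r+2d}/s$, the right side is $O(v\,m^{-2r/(2r+d)})$, with a constant that also depends on $c_1$.*

Since $\varpi\le1$, sparseness improves the leading term for every marginal.

**Corollary 2.** *Let $0<d_*\le d$. Suppose that every ball of radius $h\le1$ centered on the support of $\mu$ has mass between $h^{d_*}/c_2$ and $c_2h^{d_*}$. If $2^d\le s\le N^d$ and $m\ge N^{2r+d_*}\log(eN)$, then*
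$$e_m\asymp\psi_m\asymp\min\Big\{1,\frac s{N^{d_*}}\Big\}m^{-\frac{2r}{2r+d_*}}+\frac sm\log^+\frac{N^{d_*}}s,$$
*with constants that also depend on $c_2$ and $d_*$.*

## IV. Related Work and Discussions

The closest results are [1] and [2]. Under the distortion condition $\|f\|_\mu\le C\|f\|_{L^p}$ with $p\ge2$, and for large samples, [2, Theorem 2] gives the rate $(m/\log m)^{-2r/(2r+d)}v^{2/p-2r/(2r+d)}$. That condition implies $\varpi\le C^2v^{2/p}$. The leading term of (12) then has no logarithm, and $v$ appears with the larger exponent $(2r+2d/p)/(2r+d)$.

For the uniform marginal, [2, Theorem 1] also states a lower bound of order $v^{d/(2r+d)}m^{-2r/(2r+d)}$ with a constant independent of $s$ and $N$. Corollary 1 shows that this statement cannot hold as $v\to0$. Corollary 2 with $d_*=d$ gives the correct order.

Liu [3] added a third hidden layer to Lin's architecture to approximate sparse functions with $r>1$, and [1] suggested further layers for low-dimensional inputs. Theorem 2 and Corollary 2 show that two hidden layers suffice for both purposes together. Without sparseness, high-order approximation by two tanh layers is known [18], as is adaptation to intrinsic dimension [19]. Logarithm-free rates for neural networks appear in [15]–[17].

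For non-sparse targets, Gaïffas [12] and Schmidt-Hieber and Zamolodtchikov [13] obtained design-dependent local rates on the line. Binev et al. [14] analyzed adaptive partitions for arbitrary marginals, with a logarithmic loss. The term (10) is a multiscale, design-dependent form of the risk for sparse normal means [11].

Several tools are borrowed. The family in Proposition 1 is an approximate Voronoi diagram in the sense of Har-Peled [5] and Arya and Malamatos [6]. We build it from the farthest-first ordering of [7]. Proposition 2 uses Smolyak's sparse grids [8]. We also use Whitney decompositions [21], penalized model selection [9] and Fano's inequality. To our knowledge, the rate (9)–(10) for an unknown support, the rank penalty (7), the price of adaptation in Theorem 3(b), and the range $r<d$ in Theorem 1 are new.

Like (5), algorithm (8) is a global minimization, and we make no claim about its computational cost. The matching lower bound is proved only for $s\ge2^d$.

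## V. Conclusion

For every input distribution, the minimax risk for smooth and spatially sparse functions is the sum of a fitting cost and a locating cost. One penalized ERM on nets with two hidden layers attains it without knowing the distribution, the smoothness or the sparseness. The worst-case price of this adaptation is an additive term of exact order $(\log\log m)/m$.

## Appendix A: Proofs of Propositions 1 and 2

Let $P_zf$ be the Taylor polynomial of degree $u$ at $z\in\mathbb I^d$. For $f\in Lip^{(r,c_0)}$,
$$|f(x)-P_zf(x)|\lesssim\|x-z\|^r. \tag{13}$$
So $P_zf$ is $O(1)$ on $\mathbb I^d$, and $P_zf=\sum_i\theta_i(z)p_i$ with $\theta_i(z)=O(1)$. If $f$ vanishes outside $S\in\mathcal S$, then $P_zf=0$ for $z\in S^c$. Hence
$$|f(x)|\lesssim\operatorname{dist}(x,S^c)^r, \tag{14}$$
which also holds when $S^c$ is empty.

For a cube $Q$, let $3Q$ be the concentric open cube of side $3\ell(Q)$. A family of cubes is *separated* if the cubes $3Q$ are disjoint. The dyadic cubes of one level split into $3^d$ separated families.

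**Lemma 1.** *(a) Let $\Delta:\mathbb I^d\to[0,1]$ be 1-Lipschitz. The maximal dyadic cubes $Q$ with $\inf_Q\Delta\ge4\ell(Q)$ partition $\{\Delta>0\}$. They satisfy $\Delta\le10\ell(Q)$ on $Q$, and they split into $O(1)$ separated families.*

*(b) Let $f\in Lip^{(r,c_0)}$ vanish outside $S\in\mathcal S$. Then $S$ is covered by a family $\mathcal Q$ of disjoint dyadic cubes of admissible levels and total volume at most $2^dv$. This family splits into $O(1)$ separated families, and $|f|\lesssim\ell(Q)^r$ on each $Q\in\mathcal Q$.*

*Proof.* (a) Every point with $\Delta>0$ lies in a cube satisfying the condition, and $\mathbb I^d$ does not satisfy it. The parent of a maximal $Q$ has diameter $2\ell(Q)$ and contains a point with $\Delta<8\ell(Q)$. This gives the upper bound.

If $3Q$ meets $3Q'$, then $4\ell(Q)\le10\ell(Q')+\ell(Q)+\ell(Q')$. By symmetry the levels differ by at most one. Each cube therefore conflicts with $O(1)$ others, and greedy coloring gives the splitting.

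(b) Apply (a) to $\Delta=\max\{\operatorname{dist}(\cdot,S^c),2^{2-J}\}$, and keep the cubes that meet $S$. Their levels are at most $J$. Those of level below $J$ lie in $S$, so they have volume at most $v$ and admissible level. The level $J$ is admissible too. All the cubes lie within $2^{-J}\le1/(4N)$ of $S$, which bounds the total volume. The bound on $f$ follows from (14). ∎

*Proof of Proposition 1.* Order $Z$ as $z_1,z_2,\dots$ so that each $z_i$, $i\ge2$, is a point of $Z$ farthest from $Z_{i-1}=\{z_1,\dots,z_{i-1}\}$. Put $t_i=\operatorname{dist}(z_i,Z_{i-1})$. The $t_i$ are non-increasing, and the points of $Z_i$ are $t_i$-separated. Every point of $Z$ is within $t_i$ of $Z_{i-1}$.

At step 1, put $W$ in $\mathcal G$ with label $z_1$. At step $i\ge2$, take the dyadic subcubes of $W$ with side in $(t_i/8,t_i/4]$ that meet the closed ball of radius $2t_i$ about $z_i$. There are at most $34^d$ of them. Put each in $\mathcal G$, and label or relabel it with a point of $Z_i$ nearest to it.

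Fix $x\in W$, and let $i$ be the last step whose cubes cover $x$. The cube of that step containing $x$ is the smallest member of $\mathcal G$ containing $x$. Call its label $z(x)$. We claim that $\|x-z(x)\|\le4\operatorname{dist}(x,Z)$.

Let $z'\in Z_i$ be nearest to $x$. If $z'\ne z(x)$, then
$$\|x-z(x)\|\le\|x-z'\|+t_i/4\quad\text{and}\quad t_i\le\|x-z(x)\|+\|x-z'\|.$$
In all cases, therefore, $\|x-z(x)\|\le2\operatorname{dist}(x,Z_i)$.

If $\operatorname{dist}(x,Z)<\operatorname{dist}(x,Z_i)$, let $k>i$ be the first index with $\|x-z_k\|<\operatorname{dist}(x,Z_i)$. Step $k$ does not cover $x$, so $2t_k<\operatorname{dist}(x,Z_i)$. Also
$$\operatorname{dist}(x,Z_i)=\operatorname{dist}(x,Z_{k-1})\le\operatorname{dist}(x,Z)+t_k.$$
Hence $\operatorname{dist}(x,Z_i)\le2\operatorname{dist}(x,Z)$, and the claim follows.

For $Q\in\mathcal G(W,Z_W)$, let $\theta_{Q,i}$ be $\theta_i$ at the label of $Q$ minus $\theta_i$ at the label of the smallest member strictly containing $Q$. For $Q=W$ nothing is subtracted. Put $g=\sum\theta_{Q,i}\phi_{Q,i}$.

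Replacing every $\phi_{Q,i}$ by $\mathbf 1_Q\tilde p_i$ changes $g$ by $O(K\varepsilon)=O(1/m)$. The resulting sum vanishes outside $\bigcup\mathcal W$. On each $W$ it telescopes to
$$\sum_i\theta_i(z(x))\tilde p_i(x)=P_{z(x)}f(x)+O(m^{-1/2}).$$
Now use (13) and the claim. ∎

*Proof of Proposition 2.* Let $P$ be a polynomial of degree at most $u$ that is bounded by $1$ on a dyadic cube, and let $k\ge0$ be an integer. We first show that, on this cube, $P$ is within $O(2^{-k}(k+1)^{d-1})$ of a combination of $O(2^k(k+1)^{d-1})$ indicators of sub-boxes, with coefficients $O(1)$.

By scaling and equivalence of norms, it suffices to treat a monomial on $\mathbb I^d$. Successive dyadic step approximations write each univariate factor as $\sum_{i\ge0}h_i$, where $h_i=O(2^{-i})$ is constant on the dyadic intervals of level $i$. Multiply out and keep the terms with $i_1+\dots+i_d\le k$. A term with index sum $i$ is $O(2^{-i})$ and uses $2^i$ boxes, and there are at most $(i+1)^{d-1}$ such terms. Summing proves the assertion.

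Take $\mathcal Q$ from Lemma 1(b), put $S^*=\bigcup\mathcal Q$, and fix an integer $I\ge0$. Consider the dyadic cubes $Q$ of level $i\le I$ contained in a member of $\mathcal Q$. There are at most $2^dv2^{id}$ of level $i$.

Let $P_Q$ be the Taylor polynomial at the center of $Q$, minus that at the center of its parent when $Q\notin\mathcal Q$. By (13) and Lemma 1(b), $|P_Q|\lesssim2^{-ir}$ on $Q$, and
$$\Big|f-\sum_Q\mathbf 1_QP_Q\Big|\lesssim2^{-Ir}\mathbf 1_{S^*}.$$
Here we used that $f$ itself is $O(2^{-Ir})$ on members of $\mathcal Q$ of level above $I$.

Put $\beta=(r+d)/2$, and approximate each $P_Q$ as above with $k=\lceil\beta(I-i)\rceil$. Since $r<\beta<d$, the added error and the number of boxes are bounded, up to constants, by
$$\sum_{i\le I}2^{-ir-\beta(I-i)}(I-i+1)^{d-1}\lesssim2^{-Ir},\qquad \sum_{i\le I}v2^{id+\beta(I-i)}(I-i+1)^{d-1}\lesssim v2^{Id}.$$
Repeating each box $O(1)$ times makes all coefficients at most $M$ in modulus. At most $C_2v2^{Id}$ boxes are then used.

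Take the largest $I$ with $C_2v2^{Id}\le K$, and replace each indicator by its localizing neuron. This gives the required $g$. If no such $I$ exists, then $v/K>1/C_2$ and $g=0$ suffices.

For the last assertion, take $f(x)=Mx^{(1)}$, which lies in $Lip^{(r,c_0)}$ for $r>1$. On each line parallel to the first axis, a net in $\Phi_K$ is a step function with at most $2K+1$ pieces. Its $L^2$ distance from $f$ is therefore at least $M/(\sqrt{12}(2K+1))$. ∎

## Appendix B: Proof of Proposition 3

A minimizer exists, because only finitely many $w_\gamma$ lie below any bound and each constraint set is compact. By scaling, let $M=1$.

Put $\xi_g=(g(x)-y)^2-(f_\rho(x)-y)^2$. Let $\mathbb G(g)$ be its mean minus its average over $D'$. For $\|g\|_\infty\le2$ we have $|\xi_g|\le9$, and $\xi_g$ is a 6-Lipschitz function of $g(x)-f_\rho(x)$ that vanishes at $0$. Fix $\gamma$ and let
$$Y(t)=\sup\{|\mathbb G(g)|:\ g\in V_\gamma,\ \|g\|_\infty\le2,\ \|g-f_\rho\|_\mu^2\le t\}.$$
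The functions $g-f_\rho$ lie in a space of dimension at most $K_\gamma+1$. Symmetrization, contraction, and the Cauchy–Schwarz inequality in an $L^2(\mu)$-orthonormal basis give $\mathbf EY(t)\le C\sqrt{t(K_\gamma+1)/m}$.

We use Talagrand's inequality in the form of [10]. For a separable class bounded by $9$ with variances at most $36t$, it gives, with probability at least $1-e^{-z}$,
$$Y(t)\le C\big(\mathbf EY(t)+\sqrt{tz/m}+z/m\big).$$
All constants here are absolute.

Let $t_i=2^iC'(K_\gamma+1+z)/m$ for $i\ge0$, with $C'$ large. Then $Y(t_i)\le t_i/4$ with probability at least $1-e^{-z-i}$. Given $g$, use the least $i$ with $\|g-f_\rho\|_\mu^2\le t_i$. With probability at least $1-2e^{-z}$, all allowed $g\in V_\gamma$ then satisfy $|\mathbb G(g)|\le\frac12\|g-f_\rho\|_\mu^2+t_0/4$.

Take $z=w_\gamma+\log(2/\delta)$ and sum the failure probabilities over $\gamma$. For large $\kappa_0$, with confidence $1-\delta$, all pairs satisfy
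$$|\mathbb G(g)|\le\tfrac12\Big(\|g-f_\rho\|_\mu^2+\operatorname{pen}(\gamma)+\frac{\kappa_0}m\log\frac2\delta\Big).$$
By minimality,
$$\|\hat g-f_\rho\|_\mu^2+\operatorname{pen}(\hat\gamma)\le\|g-f_\rho\|_\mu^2+\operatorname{pen}(\gamma)+\mathbb G(\hat g)-\mathbb G(g).$$
The last two displays give (4). ∎

## Appendix C: Deriving Learning Rates

### A. The unpenalized algorithm

*Proof of Theorem 1.* Rescale so that $M=1$. We use the following case of [20, Theorem 11.4]. Let $\mathcal H$ be a class bounded by $1$, and let $\mathcal N$ bound its empirical $L^1$ covering numbers at radius $1/(40m)$ on any $m$ points. With probability at least $1-14\mathcal Ne^{-tm/2568}$, all $h\in\mathcal H$ satisfy
$$\|h-f_\rho\|_\mu^2\le2\big(\mathcal E_D(h)-\mathcal E_D(f_\rho)\big)+t+1/m.$$

Take $\mathcal H=\pi_M\Phi_K$. On $m$ points, the thresholds produce at most $(m+1)^{2dK}$ patterns of first-layer outputs. For a fixed pattern, the net is Lipschitz in its other $(2d+2)K$ parameters, with constant $O(K\Xi)$. As $K\lesssim m$, we get $\log\mathcal N\lesssim K\Lambda$.

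Let $g$ be the net of Proposition 2 with $\varepsilon=1/m$. It is $O(1)$, and $\|g-f_\rho\|_\mu^2\lesssim v(v/K)^{2r/d}+K/m$. Bernstein's inequality gives, with confidence $1-\delta/2$,
$$\mathcal E_D(g)-\mathcal E_D(f_\rho)\lesssim\|g-f_\rho\|_\mu^2+\log(2/\delta)/m.$$
Since $\mathcal E_D(\pi_Mf_{D,K})\le\mathcal E_D(g)$, with confidence $1-\delta$ the excess risk is
$$O\Big(v(v/K)^{2r/d}+\frac{K\Lambda+\log(2/\delta)}m\Big).$$
Inserting the value of $K$ finishes the proof. ∎

### B. Local fitting costs

For a cube $Q$ put
$$a(Q)=m\,\mu(Q)\,\ell(Q)^{2r},\qquad G(Q)=\min_{Z\subset\mathbb I^d}\Big\{\#Z+m\int_Q\min\{\operatorname{dist}(x,Z),\ell(Q)\}^{2r}d\mu\Big\}.$$
Considering empty and nonempty $Z$ shows that $G(Q)\ge\min\{1,a(Q)\}$.

**Lemma 2.** *Let $s\ge2^d$.*

*(a) If $W$ has admissible level $j$ and $W'\subset W$ is dyadic of level $j+4$, then $3W'\cap\mathbb I^d$ is covered by at most $\min\{s,16^ds/s_j\}$ grid cubes.*

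*(b) Let $\mathcal W$ be a family of dyadic cubes of admissible levels and total volume $O(v)$ that splits into $O(1)$ separated families. Then $\sum_{W\in\mathcal W}G(W)\lesssim m\mathcal F_m$.*

*Proof.* (a) With $y=3N\ell(W)/16$, at most $(\lceil y\rceil+1)^d$ grid cubes are needed. If $y\le1$, this number is $2^d$, which suffices because $s_j<8^ds$. If $y>1$, it is at most $(3y)^d\le N^d|W|=s/s_j$.

(b) We may assume that $\mathcal W$ is separated. Taking unions of sets of sites gives $G(W)\le16^{2r}\sum G(W')$, where the sum is over the $16^d$ subcubes four levels finer. Choose one of them with $G(W')\gtrsim G(W)$.

By (a), each $3W'$ needs at most $s$ grid cubes, and these numbers sum to $O(s)$. Greedy packing divides the chosen cubes into $O(1)$ groups such that, in each group, all the sets $3W'\cap\mathbb I^d$ lie in one $S\in\mathcal S$.

Let $Z$ attain the minimum in (9) for this $S$. For $x\in W'$,
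$$\operatorname{dist}(x,Z\cup S^c)\ge\min\{\operatorname{dist}(x,Z\cap3W'),\ell(W')\}.$$
The sets $Z\cap3W'$ are disjoint. So the sum of $G(W')$ over the group is at most $m\mathcal F_m$. ∎

### C. Error decomposition

Subsections C to F prove Theorem 2. We first check the condition on the weights. If the cubes of one level are listed by decreasing count, the $k$-th has rank at least $k$. For fixed $b$ and $j_*$, therefore,
$$\sum_Qe^{-\omega(Q)}\le\sum_je^{-|j-j_*|}\sum_{k\ge1}\min\{1,b^2/k^2\}\le5b.$$
It follows that $\sum_{\mathcal W}\prod_{W\in\mathcal W}e^{-\omega(W)}\le e^{5b}$, and
$$\sum_\gamma e^{-w_\gamma}\le\sum_{q\ge1}qe^{-2q}\sum_{j_*\ge0}(j_*+2)^{-2}\sum_{b\ge1}e^{-b}\le1 .$$

So Proposition 3 applies conditionally on $x_1,\dots,x_n$, with $\delta/2$ in place of $\delta$. Put
$$\tau=\log(8/\delta),\qquad b=\lceil m\psi_m+\tau\rceil .$$
It suffices to find, with confidence $1-\delta/2$, an index $\gamma$ and a net $g\in V_\gamma$ with $\|g\|_\infty\le2M$ and
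$$m\|g-f_\rho\|_\mu^2+K_\gamma+w_\gamma\lesssim b+\log\log m. \tag{15}$$

If $C_1m^{-1/2}>M/2$, then $m=O(1)$, and the empty family with $g=0$ gives (15). Otherwise take the above $b$, take $\alpha=\lceil rL\rceil/L$, and let $q$ be the least integer with $q\ge r$ and $C_1q^{-r}\le M/2$. Then $\lceil\alpha\rceil=\lceil r\rceil$. It remains to choose $\mathcal W$ and $j_*$.

### D. Approximation error estimate

Define
$$j_0=\min\big\{J,\ \min\{j\ge0:s_j\ge b\}\big\},\qquad\lambda_j=2^db/s_j. \tag{16}$$
The level $j_0$ is admissible and $s_{j_0}\le2^db$. Thus $\lambda_j\ge2^{(j_0-j)d}$ for $j\le j_0$. If $j_0<J$, then also $\lambda_{j_0}\le2^d$.

For every admissible $j$,
$$\#\{Q\text{ of level }j:\ a(Q)>\lambda_j\}\le s_je^{\lambda_j}. \tag{17}$$
Indeed, if this number $k$ were larger, both entries of the minimum in (10) would exceed $\lambda_j/m$. That would give $m\mathcal L_m>s_j\lambda_j>b$, which is false.

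Take $\mathcal Q$ from Lemma 1(b) for $f_\rho$. Replace each member of level above $j_0$ by its ancestor of level $j_0$, and remove repetitions. The resulting cubes are disjoint. Let $\mathcal W$ consist of those that satisfy
$$a(W)>42\kappa\lambda_{j(W)},\qquad\text{where }\kappa=\sup_{j\ge0}d(j+1)2^{-2jr}\ge1.$$
This family does not depend on the sample.

Ancestors occur only if $j_0<J$. By (17), those in $\mathcal W$ then have total volume at most $e^{2^d}v$. So $\mathcal W$ satisfies the hypothesis of Lemma 2(b). For $W\in\mathcal W$ we have $G(W)\ge1$ and $\lambda_{j(W)}=2^db|W|/v$. Therefore
$$\#\mathcal W\le\sum_{W\in\mathcal W}G(W)\lesssim b,\qquad\sum_{W\in\mathcal W}\lambda_{j(W)}\lesssim b. \tag{18}$$

Let $j_*$ be the largest level in $\mathcal W$, or $0$ if $\mathcal W$ is empty. Since $a(W)>1$ forces $2^{2rj(W)}<m$, we have $\log(j_*+2)\lesssim\log\log m$.

Now let $Q\in\mathcal Q$ be a cube not covered by $\mathcal W$. If $j(Q)\le j_0$, then $a(Q)\lesssim b|Q|/v$. If $j(Q)>j_0$, its ancestor was rejected, so $a(Q)\le42\kappa2^d$ and hence $a(Q)\lesssim G(Q)$. Lemmas 1(b) and 2(b) give
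$$m\int_{\mathbb I^d\setminus\bigcup\mathcal W}f_\rho^2\,d\mu\lesssim b. \tag{19}$$

### E. Sample error estimate

Let $h:\mathbb I^d\to[0,1]$ be measurable. Since $m/3\le n\le m/2$,
$$\mathbf Ee^{\int h\,d\nu}\le e^{m\int h\,d\mu},\qquad\mathbf Ee^{-\int h\,d\nu}\le e^{-\frac m6\int h\,d\mu}.$$
So each of the inequalities
$$\int h\,d\nu\le m\int h\,d\mu+t,\qquad m\int h\,d\mu\le6\int h\,d\nu+6t \tag{20}$$
fails with probability at most $e^{-t}$.

Let $E_j$ be the union of the members of $\mathcal W$ of level at most $j$. For a family $\mathcal A$ of level-$j$ cubes with union $U$, put $t=d(j+1)(\#\mathcal A+1)+\tau$. Then
$$\sum_{j,\mathcal A}e^{-t}=e^{-\tau}\sum_{j\ge0}e^{-d(j+1)}\big(1+e^{-d(j+1)}\big)^{2^{jd}}\le e^{-\tau}\frac{e^{1/e}}{e-1}\le e^{-\tau}.$$
With probability at least $1-3e^{-\tau}$, all $j$ and $\mathcal A$ therefore satisfy
$$\nu(U)\le m\mu(U)+t,\quad m\mu(U)\le6\nu(U)+6t,\quad m\mu(E_j\setminus U)\le6\nu(E_j\setminus U)+6t. \tag{21}$$

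Let $Z_W^*$ attain $G(W)$, and put $h^*=\sum_{W\in\mathcal W}\mathbf 1_W\min\{\operatorname{dist}(\cdot,Z_W^*),\ell(W)\}^{2r}$. We also require the first inequality of (20) for $h^*$, with $t=\tau$. Together these conditions hold with confidence $1-\delta/2$. We work on this event.

*The number of sites.* In (6), consider the following competitor: the $q^d$ centers and, for each $z\in Z_W^*$, a point $x_i\in W$, $i\le n$, nearest to $z$, if $W$ contains one. At each such input $x_i\in W$, the distance to this set is at most $2\min\{\operatorname{dist}(x_i,Z_W^*),\ell(W)\}$.

Put $\Theta=\sum_W\mathbf 1_W\operatorname{dist}(\cdot,Z_W)$. By minimality, $\alpha\ge r$ and (18),
$$\sum_W\#Z_W+\int\Theta^{2\alpha}d\nu\le q^d\#\mathcal W+\sum_W\#Z_W^*+4^\alpha\int h^*d\nu\lesssim b. \tag{22}$$

*Passing from $\nu$ to $\mu$.* Let $\mathcal A_j$ consist of the level-$j$ cubes in $E_j$ on which $\inf\Theta<2^{-j}$, and let $U_j$ be their union. Each site accounts for at most $3^d$ of them, so $\#\mathcal A_j\lesssim b$. Since $\Theta\le\ell(W)$ on $W$,
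$$\{\Theta\ge2^{1-j}\}\subset E_j\setminus U_j\subset\{\Theta\ge2^{-j}\}.$$
Hence $\Theta^{2\alpha}\asymp\sum_{j\ge0}2^{-2j\alpha}\mathbf 1_{E_j\setminus U_j}$. The last inequality of (21), together with (22), gives
$$m\int\Theta^{2\alpha}d\mu\lesssim\int\Theta^{2\alpha}d\nu+\sum_{j\ge0}2^{-2j\alpha}(j+1)b\lesssim b.$$
Because $\alpha-r\le1/\log m$, we have $y^{2r}\le e^{1/r}y^{2\alpha}+1/m$ for $0\le y\le1$. Thus
$$m\int\Theta^{2r}d\mu\lesssim b. \tag{23}$$

*The ranks.* Fix an admissible $j\le j_0$, and put $\vartheta=\lambda_j2^{2jr}$. For nonempty $\mathcal A$ we have $t\le2\kappa\vartheta\#\mathcal A+\tau$. Call a level-$j$ cube $Q$

- *overrated* if $m\mu(Q)\le\vartheta$ and $\nu(Q)\ge4\kappa\vartheta$;
- *underrated* if $m\mu(Q)>42\kappa\vartheta$ and $\nu(Q)<4\kappa\vartheta$.

Let $k_1$ and $k_2$ be the numbers of these cubes. The first two inequalities of (21) give
$$4\kappa\vartheta k_1\le(1+2\kappa)\vartheta k_1+\tau,\qquad42\kappa\vartheta k_2\le36\kappa\vartheta k_2+6\tau.$$
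So $k_1,k_2\le\tau2^{-2jr}$.

Suppose $W\in\mathcal W$ has level $j$ and is not underrated. Every cube counted in its rank is overrated or is counted in (17). Hence
$$\operatorname{rank}(W)\le s_je^{\lambda_j}+\tau\le(2^d+1)b\,e^{\lambda_j}.$$
For an underrated cube we use $\log\operatorname{rank}(W)\le jd$. In both cases $|j-j_*|\le j_0-j\le\lambda_j$. By (18),
$$\sum_{W\in\mathcal W}\omega(W)\lesssim\sum_{W\in\mathcal W}\lambda_{j(W)}+\tau\sum_{j\ge0}j2^{-2jr}\lesssim b. \tag{24}$$

### F. Learning rate analysis

*Proof of Theorem 2.* Let $g\in V_\gamma$ be the net of Proposition 1 for $f_\rho$. Since $\Theta\le1/q$, we have $\|g\|_\infty\le2M$. By (19) and (23), $m\|g-f_\rho\|_\mu^2\lesssim b$. By (22), $K_\gamma\lesssim b$. By (24) and the bound on $j_*$, $w_\gamma\lesssim b+\log\log m$. This proves (15), and (4) gives (11). ∎

*Proof of Corollary 1.* Passing to $(2N,2^ds)$ multiplies $\varpi$ by at most $2^d$, so we may assume $s\ge2^d$. In (10) we have $k/s_j\le1/v$ and $s_j\le8^ds$. Hence $\mathcal L_m\le8^ds\log(1/v)/m$.

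Since $\varpi\ge v$, the number $h=(v/(m\varpi))^{1/(2r+d)}$ is at most $1$. Given $S$, let $Z$ be a maximal $h$-separated subset of $\{\operatorname{dist}(\cdot,S^c)\ge h\}$. Comparing volumes gives $\#Z\le2^dvh^{-d}$. Also $\operatorname{dist}(\cdot,Z\cup S^c)\le h\mathbf 1_S$. So $\mathcal F_m\le2^dvh^{-d}/m+\varpi h^{2r}$. Integrating the tail bound (11) gives (12).

For the last assertion, note that $\varpi\le c_1v$, and put $X=vm^{d/(2r+d)}$. The condition $m\ge N^{2r+d}/v$ gives $X\ge sv^{-d/(2r+d)}\gtrsim s\log(1/v)$. With $v\ge N^{-d}$, it also gives $v\ge m^{-d/(2r+2d)}$. So $X$ is at least a fixed positive power of $m$, and $X\gtrsim\log\log m$. ∎

*Proof of Corollary 2.* Put $\chi=\min\{1,sN^{-d_*}\}$ and $h=m^{-1/(2r+d_*)}\le1/N$. The $h$-neighborhood of any $S\in\mathcal S$ has mass $O(\chi)$. A maximal $h$-separated subset of $S\cap\operatorname{supp}\mu$ therefore has $O(\chi h^{-d_*})$ points. This gives $\mathcal F_m\lesssim\chi h^{2r}$.

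Conversely, choose $\asymp\chi N^{d_*}$, and at most $s/2^d$, disjoint open balls of radius $1/(2N)$ centered on the support. Their traces on $\mathbb I^d$ lie in one $S\in\mathcal S$, and $\{\operatorname{dist}(\cdot,S^c)\ge h/4\}$ has mass $\gtrsim\chi$. The mass within $h/4$ of one site is $O(h^{d_*})$. So in (9) either $\#Z\gtrsim\chi h^{-d_*}$ or the integral is $\gtrsim\chi h^{2r}$. Thus $\mathcal F_m\asymp\chi h^{2r}$, and $m\mathcal F_m\gtrsim\min\{s,N^{d_*}\}$.

At level $j$, at most $C2^{jd_*}$ cubes have positive mass, and each has mass $O(2^{-jd_*})$. Using $s_j=s(2^j/N)^d$ and $2^j<8N$, we get
$$m\mathcal L_m\le\max_js_j\log^+\frac{C2^{jd_*}}{s_j}\lesssim s\log^+\frac{N^{d_*}}s+\min\{s,N^{d_*}\}.$$
The same two facts show that $\gtrsim N^{d_*}$ cubes of level $J$ have mass $\gtrsim N^{-d_*}$. If $N^{d_*}/s$ exceeds a large constant, take $j=J$ in (10). The condition on $m$ then gives $m\mathcal L_m\gtrsim s\log(N^{d_*}/s)$. Otherwise $s\log^+(N^{d_*}/s)\lesssim m\mathcal F_m$. Theorem 3(a) completes the proof. ∎

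## Appendix D: Proof of Theorem 3

For $|f|\le M/2$, let $\rho_f$ be the distribution with marginal $\mu$, labels $\pm M$ and regression function $f$.

**Lemma 3.** *Let $\mathcal B_1,\dots,\mathcal B_p$ be finite nonempty families of measurable functions bounded by $M/2$, all with pairwise disjoint supports. Let $f$ range over the sums $\sum_it_i\varphi_i$ with $\varphi_i\in\mathcal B_i$ and $0\le t_i\le1$. Every estimator satisfies*
$$\sup_f\mathbf E_{\rho_f}\|\hat f-f\|_\mu^2\ge\frac1{256}\sum_i\epsilon_i,\qquad\epsilon_i=\min\Big\{\min_{\varphi\in\mathcal B_i}\|\varphi\|_\mu^2,\ \frac{3M^2\log(4\#\mathcal B_i)}{16m}\Big\}.$$

*Proof.* Discard the indices with $\epsilon_i=0$. Scale down each $\varphi\in\mathcal B_i$ so that $\|\varphi\|_\mu^2=\epsilon_i$. Draw the pairs $(t_i,\varphi_i)$ independently and uniformly from $\{\frac14,\frac12,\frac34,1\}\times\mathcal B_i$.

Condition on all pairs but the $i$-th, and let $f'$ be $f$ without its $i$-th term. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
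$$\mathrm{KL}(\rho_f^m\,\|\,\rho_{f'}^m)\le m\int\frac{(f-f')^2}{M^2-f'^2}d\mu\le\frac14\log(4\#\mathcal B_i).$$
By Fano's inequality, any guess of the $i$-th pair is wrong with probability at least $1-\frac14-\frac{\log2}{\log4}=\frac14$.

On the union of the supports in $\mathcal B_i$, the candidates are at mutual $L^2(\mu)$ distance at least $\sqrt{\epsilon_i}/4$. So the expected loss on that set is at least $\frac14\cdot\frac{\epsilon_i}{64}$. These sets are disjoint for different $i$, and we may sum. ∎

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and has compact support in $(-\frac32,\frac32)^d$. For a cube $Q$ with center $z$ and side $\ell\le1$, put $\varphi_Q=c\,\ell^r\varphi((\cdot-z)/\ell)$. Then $m\|\varphi_Q\|_\mu^2\ge c^2a(Q)$.

For a small constant $c$, every sum $\sum t_Q\varphi_Q$ over a finite separated family, with $0\le t_Q\le1$, is bounded by $M/2$ and lies in $Lip^{(r,c_0)}$. Indeed, the Hölder seminorms of the order-$u$ derivatives of $\varphi_Q$ do not depend on $\ell$, and any two points involve at most two terms.

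Apply Lemma 3 with singleton families. If $\mathcal R$ is a separated family and all the sets $3Q\cap\mathbb I^d$, $Q\in\mathcal R$, lie in one $S\in\mathcal S$, then
$$m\,e_m\gtrsim\sum_{Q\in\mathcal R}\min\{1,a(Q)\}. \tag{25}$$
For countable $\mathcal R$ this follows from its finite subfamilies.

*Proof that $e_m\gtrsim\mathcal F_m$.* Fix $S$, let $Z$ attain the minimum in (9), and put $\Delta=\operatorname{dist}(\cdot,Z\cup S^c)$. We use that neither adding nor removing a site lowers the cost.

Let $Q$ be a cube from Lemma 1(a). Then $3Q\cap\mathbb I^d\subset S$. Adding the center of $Q$ to $Z$ lowers $\Delta$ on $Q$ from at least $4\ell(Q)$ to at most $\ell(Q)$. Minimality gives $(4^{2r}-1)a(Q)\le1$. By (25),
$$m\int\Delta^{2r}d\mu\le10^{2r}\sum_Qa(Q)\lesssim\sum_Q\min\{1,a(Q)\}\lesssim m\,e_m. \tag{26}$$

For $z\in Z$, put $\Delta_z=\operatorname{dist}(\cdot,(Z\setminus\{z\})\cup S^c)$ and $t_z=\Delta_z(z)$. The sets $A_z=\{x:\|x-z\|<\Delta_z(x)\}$ are disjoint. Removing $z$ changes $\Delta$ only on $A_z$, where it becomes at most $\Delta+t_z$. Minimality gives $t_z>0$ and
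$$1\le m\int_{A_z}(\Delta+t_z)^{2r}d\mu.$$

Let $Q_z$ be the closed cube with center $z$ and side $t_z/3$. These cubes are separated, and $3Q_z\cap\mathbb I^d\subset S$. We have $\Delta+t_z\le\frac72\ell(Q_z)$ on $Q_z$, and $\Delta+t_z\le7\Delta$ on $A_z\setminus Q_z$. Hence
$$1\lesssim m\int_{A_z}\Delta^{2r}d\mu+\min\{1,a(Q_z)\}.$$
Summing over $z$ and using (25) and (26) gives $\#Z\lesssim m\,e_m$. With (26), this proves the claim.

*Proof that $e_m\gtrsim\mathcal L_m$.* Fix $j$ and $k$ as in (10). Among the $k$ heaviest cubes of level $j$, choose a separated family of $k'\ge k/3^d$ cubes. In each, choose a subcube $W'$ of level $j+4$ with mass at least $16^{-d}\mu_{j,k}$.

Let $p=\max\{1,\lfloor s_j/16^d\rfloor\}$. Then $p\asymp s_j$ and $p\le\min\{s_j,k'\}$. By Lemma 2(a), any $p$ of the sets $3W'\cap\mathbb I^d$ lie in one member of $\mathcal S$.

Form $p$ disjoint families of the bumps $\varphi_{W'}$, each of size $\lfloor k'/p\rfloor\ge\max\{1,k/(2\cdot3^ds_j)\}$. Lemma 3 gives
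$$e_m\gtrsim s_j\min\Big\{2^{-2jr}\mu_{j,k},\ \frac1m\log\frac k{s_j}\Big\}.$$

*Proof that $e_m\lesssim\psi_m$.* If $\psi_m<1/m$, every minimum in (9) is attained at $Z=\varnothing$. By (14), the zero estimator then has risk $O(\mathcal F_m)$.

Otherwise, modify (8) using the known $(r,N,s)$. Fix $\alpha=r$, let $j_*$ be the level $j_0$ determined from $b$ by (16), and delete the first two terms of $w_\gamma$. The inequality $\sum e^{-w_\gamma}\le1$ still holds. The proof of Theorem 2 gives (11) without $\log\log m$. Integrating yields risk $O(\psi_m+1/m)=O(\psi_m)$. This proves part (a).

*Proof of part (b).* Let $B=\lceil\sqrt{\log m}\rceil$. For $1\le l\le B$, put $N_l=\lceil m^{2/3}\rceil B^{3l}$ and define $r_l$ by
$$mN_l^{-2r_l}=B^{l+1}.$$
Since $B\log B=o(\log m)$, we have $r_l\to3/4$ uniformly in $l$. Take $m$ so large that $B\ge8$ and all $r_l\in[1/2,1]$.

Let $z_l=(\frac l{B+1},\frac12,\dots,\frac12)$. Let $\mu^{(l)}$ spread mass $B^{-l}$ uniformly on the cube with center $z_l$ and side $1/(BN_l)$. Let $\mu$ be $\sum_l\mu^{(l)}$ plus the remaining mass, spread uniformly on $\mathbb I^d$.

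Fix $l$. The measure $\mu-\mu^{(l)}$ gives any cube of side at most $2/N_l$ a mass of at most
$$2^dB^{-3l}+\sum_{i<l}2^dB^{-i}B^{1-3(l-i)}+\sum_{i>l}B^{-i}\lesssim B^{-l-1}=\frac{N_l^{2r_l}}m. \tag{27}$$

Consider the parameters $(N_l,2^d,r_l)$. Every $S\in\mathcal S$ satisfies $\operatorname{dist}(\cdot,S^c)\le(3/N_l)\mathbf 1_S$. Taking $Z=\{z_l\}$ and using (27) gives $m\mathcal F_m\le1+B^{1-2r_l}+O(1)=O(1)$.

The admissible levels satisfy $N_l/2\le2^j<8N_l$ and $s_j\le16^d$. At these levels $\mu^{(l)}$ charges at most $2^d$ cubes. In (10), the logarithm is $O(1)$ when $k\le2^d$, and the first entry is $O(1/m)$ by (27) when $k>2^d$. Thus $\psi_m(\mu;N_l,2^d,r_l)\lesssim1/m$.

Finally, let $Q_l$ be the cube with center $z_l$ and side $1/(3N_l)$, and build $\varphi_{Q_l}$ with exponent $r_l$. Its support is covered by $2^d$ grid cubes of side $1/N_l$. So $t\varphi_{Q_l}\in Lip^{(N_l,2^d,r_l,c_0)}$ for $0\le t\le1$. These $B$ bumps have disjoint supports, and $m\|\varphi_{Q_l}\|_\mu^2\gtrsim B$. Lemma 3, applied with a single family, gives a lower bound of order $(\log B)/m\asymp(\log\log m)/m$. ∎
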